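# A SHORT PROOF THAT NESTED CENTERED DISTRIBUTIONS ARE COMPLETE AND LIPSCHITZ CONTINUOUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A straight-line graph in $\mathbb{R}^n$ with unordered vertices is determined up to rigid motion by its Nested Centered Distribution, which has Lipschitz continuous metrics computable in polynomial time. We give a short proof of this known theorem. Completeness follows from one observation: after fixing $n-1$ suitable vertices, one endpoint of every edge lies in the linear span of these vertices and the other endpoint. No induction on the dimension or analysis of mirror-symmetric subgraphs is needed. The Lipschitz estimate for the strength of a simplex, which the original proof imports, is proved directly with smaller constants for $n=2,3$. We also correct a normalization for $n=1$ and separate two readings of the Earth Mover's Distance in the original statement.

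## 1 MOTIVATION, THE PROBLEM, AND CONTRIBUTIONS

A molecule can be modeled by the positions of its atoms and a list of its bonds. In general, a *Euclidean graph* $G\subset\mathbb{R}^n$ has a set $V(G)$ of $m$ distinct unordered points, some pairs of which are joined by straight edges. We write $G\cong F$ if a *rigid motion* (a rotation followed by a translation) takes the vertices and edges of $G$ onto those of $F$. Since measured positions are inexact, a useful classification must also keep nearby graphs close.

The paper *Complete and Lipschitz continuous invariants of graphs under geometric isomorphism in $\mathbb{R}^n$*, cited below as [S], posed the following problem.

**Problem 1.1** (continuous classification of graphs). Find a descriptor $I$ of Euclidean graphs on $m$ vertices in $\mathbb{R}^n$, and a metric on its values, with these properties.

(a) *Completeness*: $I(G)=I(F)$ exactly when $G\cong F$.

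(b) *Lipschitz continuity*: moving every vertex by at most $\varepsilon$ moves $I(G)$ by at most a constant times $\varepsilon$.

(c) *Invertibility*: a graph $F\cong G$ can be built from $I(G)$.

(d) *Computability*: for fixed $n$, the descriptor, the metric, and the reconstruction take time polynomial in $m$. ∎

Theorem 4.7 of [S] solves this problem by the Nested Centered Distribution.

**The contribution of this note** is a simpler proof of that theorem, restated as Theorem 4.4. No lemma of [S] is used. The geometry is proved from elementary linear algebra and classical inequalities. The time bounds use general-purpose matching algorithms, as in [S].

## 2 PAST WORK ON RECONSTRUCTING CLOUDS AND GRAPHS

**Ordered clouds.** Distances from the origin and between points determine scalar products, and hence an ordered cloud up to an orthogonal map, see Schoenberg (1935). Lemma B.1 is the standard trilateration argument behind this fact.

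**Unordered clouds.** Widdowson & Kurlin (2023) locate every point by its distances to the center of mass and $n-1$ base points, together with the sign of a determinant. Hordan et al. (2024) use tuples of maximal rank, Gram matrices, and determinants to prove the completeness of Euclidean Weisfeiler-Leman tests. Further complete invariants appear in Delle Rose et al. (2023) and Kurlin (2027). Steps 1 and 2 of our reconstruction, which find the vertices, follow the first two papers.

**Graphs.** The closest work is [S], which contains the only earlier proof of the theorem known to us. All invariants and metrics below come from there, as does the idea of finding edges by varying the last base vertex. That proof uses induction on $n$ and first locates all vertices from one full-dimensional base. It then matches vertices to their representations by a lemma on mirror-symmetric subgraphs, and reads all edges at a vertex from its matched representation.

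We locate each vertex from its own representation, so nothing has to be matched. We then read each edge only at an endpoint where it is unambiguous.

**The strength of a simplex** was introduced by Widdowson & Kurlin (2023). Its continuity is their Theorem 4.4, proved in Kurlin (2023) by estimating derivatives of the Cayley-Menger determinant and revisited by Anosova & Kurlin (preprint). We also bound a derivative, but use the ordinary determinant at a well-chosen vertex. This handles changes of orientation and all $n\ge2$ in one calculation.

## 3 THE INVARIANTS OF EUCLIDEAN GRAPHS

Translate $G$ so that the center of mass of $V(G)$ is $p_0=0$. The *signed distance* $d(p,q)$ is $|p-q|$ if $pq$ is an edge, and $-|p-q|$ otherwise. The auxiliary point $p_0$ has no edges. Fix an *order* $1\le h\le n$, and assume $m\ge h$ so that the bases below exist.

**Definition 3.1** (Centered Representation). A *base* $A=(p_1,\dots,p_h)$ is a sequence of distinct vertices. The triple $\mathrm{CR}(G;A)=[\mathrm{sign}(A),D(A),R(G;A)]$ has the following entries.

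- $\mathrm{sign}(A)\in\{0,\pm1\}$ is the sign of $\det(p_1,\dots,p_n)$ if $h=n$, and is $0$ if $h<n$.
- $D(A)$ is the matrix of $d(p_i,p_j)$ for $0\le i,j\le h$.
- $R(G;A)$ is the multiset of *columns* $(d(q,p_0),\dots,d(q,p_h))\in\mathbb{R}^{h+1}$ over all vertices $q\notin A$. ∎

**Definition 3.2** (Nested Centered Distribution). For a base $A$, put $\mathrm{CD}(G;A)=\mathrm{CR}(G;A)$. For a shorter sequence $A$ of distinct vertices, let $\mathrm{CD}(G;A)$ be the multiset of $\mathrm{CD}(G;A,v)$ over all vertices $v\notin A$. The empty sequence gives $\mathrm{NCD}(G;h)=\mathrm{CD}(G;\emptyset)$. ∎

**Example 3.3** (reading an edge at the right endpoint). Let $G\subset\mathbb{R}^2$ have the vertices $p=(1,0)$, $v=(-1,0)$, $u_\pm=(0,\pm1)$ and the single edge $vu_+$. The columns of $R(G;p,v)$ are $(-1,-\sqrt2,\pm\sqrt2)$. They show that $v$ is joined to one of $u_\pm$, but not to which one.

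In contrast, the matrix $D$ and the positive sign in $\mathrm{CR}(G;p,u_+)$ locate $u_+$ relative to $p$. The column $(-1,-2,+\sqrt2)$ of this representation can belong only to $v$, which reveals the edge. ∎

## 4 THE METRICS AND THE MAIN THEOREM

**Definition 4.1** (signed strength). For $p_0,\dots,p_n\in\mathbb{R}^n$, let $\Delta=\det(p_1-p_0,\dots,p_n-p_0)$, and let $a$ be the mean of the $\binom{n+1}{2}$ pairwise distances. The simplex on these points has volume $|\Delta|/n!$ and half-perimeter $P=n(n+1)a/4$. Its *strength* is $\sigma=\mathrm{vol}^2/P^{2n-1}$, and its *signed strength* is

$$s=\mathrm{sign}(\Delta)\,\sigma=\kappa_n\frac{\Delta|\Delta|}{a^{2n-1}},\qquad \kappa_n=\frac1{(n!)^2}\left(\frac4{n(n+1)}\right)^{2n-1},$$

with $s=0$ when $a=0$. For a base $A$, put $s(A)=s(0,p_1,\dots,p_n)$ if $h=n$, and $s(A)=0$ otherwise. ∎

Since $\Delta^2$ is a Gram determinant, $s(A)$ can be computed from $\mathrm{CR}(G;A)$. Set

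$$\mu_1=4,\qquad \mu_n=(8n-2)\kappa_n\quad\text{for }n\ge2,$$

and fix any constant $\lambda_n\ge\mu_n$. As $\mu_2=28/27$ and $\mu_3=11/4374$, the values $\lambda_2=2\sqrt3$ and $\lambda_3\approx0.43$ of [S] are allowed. No value is given in [S] for $n\ge4$. Its value for $n=1$ is discussed in section 5.

**Definition 4.2** (matching distances). For multisets $X,Y$ of $k$ elements in a space with a metric $\rho$, put

$$W_\infty(X,Y)=\min_g\max_{x\in X}\rho(x,g(x)),\qquad W_1(X,Y)=\min_g\frac1k\sum_{x\in X}\rho(x,g(x)),$$

where $g:X\to Y$ ranges over bijections. Both distances are $0$ if $k=0$. ∎

By Birkhoff's theorem, every doubly stochastic matrix is a convex combination of permutation matrices. Hence $W_1$ is the Earth Mover's Distance for the weights $1/k$.

**Definition 4.3** (metrics on CRs and NCDs). Compare matrices and columns by $L_\infty$, the largest absolute difference of corresponding entries. The distance between $\mathrm{CR}(G;A)$ and $\mathrm{CR}(F;A')$ is

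$$M_\infty=\max\left\{\frac2{\lambda_n}|s(A)-s(A')|,\ L_\infty\big(D(A),D(A')\big),\ W_\infty\big(R(G;A),R(F;A')\big)\right\}.$$

Starting from $M_\infty$ and applying $W_\infty$ at each of the $h$ levels of Definition 3.2 gives the *Nested Bottleneck Metric* NBM. Applying $W_1$ at these levels gives the metric EMD. ∎

Running times count comparisons and arithmetic operations on real numbers, including square roots, for a fixed dimension $n$.

**Theorem 4.4** (Theorem 4.7 of [S]). *Let $G,F\subset\mathbb{R}^n$ be Euclidean graphs on $m$ unordered vertices.*

*(a) $\mathrm{NCD}(G;h)$ is preserved by rigid motion and is computable in time $O(n^2m^{h+1})$.*

*(b) $\mathrm{NCD}(G;n)=\mathrm{NCD}(F;n)$ if and only if $G\cong F$. Moreover, $G$ can be reconstructed up to rigid motion from $\mathrm{NCD}(G;n)$ in polynomial time.*

*(c) NBM and EMD are metrics. If $F$ is obtained from $G$ by moving each vertex by at most $\varepsilon$ and keeping the edges, then $\mathrm{NCD}(G;h)$ and $\mathrm{NCD}(F;h)$ are within $2\varepsilon$ in both metrics.*

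*(d) Both distances between $\mathrm{NCD}(G;h)$ and $\mathrm{NCD}(F;h)$ are computable in time $O(m^{2h+1.5}\log^{h+1}m)$.* ∎

The proof is in appendices A and B. It assumes neither connectivity nor general position.

## 5 LIMITATIONS AND COMPARISON WITH THE ORIGINAL STATEMENT

**The constant $2\varepsilon$.** Lemma 4.2 of [S] quotes the bound $2\lambda_n\varepsilon$ for the change of the unsigned strength. After multiplication by $2/\lambda_n$, this gives only $4\varepsilon$. Lemma A.2 below gives the claimed $2\varepsilon$ with the same $\lambda_2,\lambda_3$, also when the sign changes.

**The line.** For $n=1$, we have $s(p)=2p$, and [S] takes $\lambda_1=2$. If a perturbation fixes the center of mass, then $s$ changes by at most $2\varepsilon$, so our proof of (c) works for this value too.

For general perturbations, (c) is false with $\lambda_1=2$. Move the isolated vertices $-1,0,1$ by $-\varepsilon,-\varepsilon,+\varepsilon$. After centering, the last vertex is at $1+4\varepsilon/3$. Matching it with any original vertex costs at least $8\varepsilon/3$, so $\mathrm{NBM}>2\varepsilon$. Taking $\lambda_1=4$ repairs the statement. Parts (a), (b), (d) do not depend on $\lambda_n$.

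**Two readings of EMD.** Definition 4.3 gives the EMD whose running time is proved in [S], with columns compared by $W_\infty$. The appendices of [S] also describe a version EMD′ in which columns are compared by $W_1$. The time analysis there does not cover this version.

Appendix C proves (c) for EMD′, and proves (d) when distances are stored with $O(\log m)$ bits. For the exact EMD′ on arbitrary real entries, we obtain only the time $O(m^{2h+3})$.

## REFERENCES

[S] *Complete and Lipschitz continuous invariants of graphs under geometric isomorphism in $\mathbb{R}^n$.* Anonymous manuscript.

O. Anosova, V. Kurlin. The strength of a geometric simplex. Preprint, kurlin.org.

J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.

R. Burkard, M. Dell'Amico, S. Martello. *Assignment Problems.* SIAM, 2009.

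V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache, P. Barceló. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. *NeurIPS*, 2023. arXiv:2303.12853.

A. Efrat, A. Itai, M. J. Katz. Geometry helps in bottleneck matching and related problems. *Algorithmica* 31:1–28, 2001.

S. Hordan, T. Amir, S. J. Gortler, N. Dym. Complete neural networks for complete Euclidean graphs. *AAAI*, 2024. arXiv:2301.13821.

V. Kurlin. The strength of a simplex is the key to a continuous isometry classification of Euclidean clouds of unlabelled points. Preprint, 2023.

V. Kurlin. Complete invariants of atomic clouds under rigid motion with Lipschitz continuous metrics in a polynomial time. *MATCH Commun. Math. Comput. Chem.* 97:379–428, 2027.

I. J. Schoenberg. Remarks to Maurice Fréchet's article. *Annals of Mathematics* 36:724–732, 1935.

D. Widdowson, V. Kurlin. Recognizing rigid patterns of unlabeled point clouds by complete and continuous isometry invariants with no false negatives and no false positives. *CVPR*, 2023.

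## A METRIC AXIOMS AND CONTINUITY OF THE STRENGTH

**Lemma A.1** (matching distances). *$W_\infty$ and $W_1$ are metrics on multisets of size $k$. Both are at most $\delta$ if some bijection moves every element by at most $\delta$.*

***Proof of Lemma A.1.*** Either distance vanishes exactly when a bijection pairs equal elements. Inverting a bijection gives symmetry. Composing two optimal bijections, and taking the maximum or the mean of the triangle inequalities for $\rho$, gives the triangle inequality. The last claim is immediate from Definition 4.2. □

We use two classical inequalities.

- *Hadamard's inequality*: $|\det(w_1,\dots,w_n)|\le\prod_i|w_i|$.
- *Maclaurin's inequality*: if $n$ non-negative numbers have mean at most $a$, their $k$-th elementary symmetric polynomial is at most $\binom nk a^k$.

**Lemma A.2** (continuity of the signed strength). *If each of $p_0,\dots,p_n\in\mathbb{R}^n$ moves by at most $\varepsilon$, then $s$ changes by at most $\mu_n\varepsilon$.*

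***Proof of Lemma A.2.*** For $n=1$, this follows from $s=2(p_1-p_0)$. For $n\ge2$, move the points with constant velocities during the time $t\in[0,1]$. Every edge vector of the simplex has speed at most $2\varepsilon$, so $|\dot a|\le2\varepsilon$ wherever this derivative exists.

Fix $t$. The mean length of the edges at a vertex, averaged over all vertices, equals $a$. So the edge vectors $w_1,\dots,w_n$ at some vertex have mean length at most $a$. The identity $\Delta=\pm\det(w_1,\dots,w_n)$ holds at all times with a constant sign. Differentiating it column by column and using the two inequalities, we get

$$|\Delta|\le\prod_i|w_i|\le a^n,\qquad |\dot\Delta|\le2\varepsilon\sum_i\prod_{j\ne i}|w_j|\le2n\varepsilon a^{n-1}.$$

Wherever $a$ is positive and differentiable, it follows that

$$|\dot s|\le\kappa_n\left(\frac{2|\Delta||\dot\Delta|}{a^{2n-1}}+(2n-1)\frac{\Delta^2|\dot a|}{a^{2n}}\right)\le\kappa_n\big(4n+2(2n-1)\big)\varepsilon=\mu_n\varepsilon.$$

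Each edge vector is affine in $t$, so it vanishes identically or at most once. Hence either $a\equiv0$ and $s\equiv0$, or the estimate holds for all but finitely many $t$. Since $|s|\le\kappa_na$, the function $s$ is continuous even where $a=0$. The mean value theorem finishes the proof. □

## B PROOF OF THE MAIN THEOREM

***Proof of Theorem 4.4(a).*** A rigid motion respects centers of mass, edges, distances, and orientation. It therefore preserves all CRs and their nesting.

There are at most $m^h$ bases. Each needs $(h+1)(m+1)$ signed distances, at a cost $O(n)$ each. If $h=n$, it also needs one determinant, at a cost $O(n^3)\le O(n^2m)$. The total is $O(n^2m^{h+1})$. □

**Lemma B.1** (trilateration). *Let $L$ be the linear span of given vectors $p_1,\dots,p_k$. The distances from a point $x$ to $0,p_1,\dots,p_k$ determine its orthogonal projection $x_L$ to $L$ and its distance to $L$. In particular, if $x\in L$, no other point of $\mathbb{R}^n$ has the same distances.*

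***Proof of Lemma B.1.*** The products $x\cdot p_i=\frac12(|x|^2+|p_i|^2-|x-p_i|^2)$ determine $x_L$. The squared distance to $L$ is $|x|^2-|x_L|^2$. □

***Proof of Theorem 4.4(b).*** By (a), it suffices to reconstruct $G$ up to rotation from $\mathrm{NCD}(G;n)$ alone.

*Step 1: the base.* Consider the multisets $\mathrm{CD}(G;B)$ for sequences $B$ of $n-1$ vertices. Any element of such a multiset gives the Gram matrix of $B$ through its matrix $D$. Choose a multiset for which this Gram matrix has the largest rank, and put $H=\mathrm{span}(B)$. For $n=1$, the sequence $B$ is empty and $H=\{0\}$. Then

$$\text{if some vertex lies outside }H\text{, then }H\text{ is a hyperplane.}\tag{$*$}$$

Indeed, otherwise $B$ is linearly dependent, and replacing a redundant member by that vertex increases the rank.

Choose any vectors in $\mathbb{R}^n$ with the same Gram matrix as $B$. They are the image of $B$ under an orthogonal map. This map can be taken to be a rotation, because we may first reflect in a hyperplane containing $H$. After rotating $G$, we may thus assume that $B$ is known.

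*Step 2: the vertices.* The chosen multiset has one element $\mathrm{CR}(G;B,v)$ for each vertex $v\notin B$. By Lemma B.1, its matrix $D(B,v)$ gives the projection $v_H$ and the distance from $v$ to $H$. If this distance is $0$, then $v=v_H$. Otherwise $H$ is a hyperplane by $(*)$, and $\mathrm{sign}(B,v)$ tells on which side $v$ lies. So every element locates its own vertex.

*Step 3: the edges.* Edges with an endpoint in $B$ are the positive entries of the matrices $D(B,v)$. Let $u,v$ be distinct vertices not in $B$. *One of them lies in the span of $B$ and the other.* Indeed, if $v\in H$, then $v\in\mathrm{span}(B,u)$. If $v\notin H$, then $\mathrm{span}(B,v)=\mathbb{R}^n$ by $(*)$.

Name the two vertices so that $u\in\mathrm{span}(B,v)$. By Lemma B.1, the column of $u$ is the only column of $R(G;B,v)$ whose absolute values are the known distances from $u$ to $0,B,v$. Its last entry is positive exactly when $uv$ is an edge.

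The three steps take $O(m^{n-1})$, $O(m)$, and $O(m^3)$ operations, respectively. □

***Proof of Theorem 4.4(c).*** By Lemma A.1, $M_\infty$ is symmetric and satisfies the triangle inequality. It vanishes exactly on equal CRs, because $\mathrm{sign}(A)$ is the sign of $s(A)$. Applying Lemma A.1 at each level shows that NBM and EMD are metrics.

Let $p\mapsto p'$ be the perturbation, before either graph is centered. The center of mass also moves by at most $\varepsilon$. Since the edges are kept, corresponding entries of $D$ and $R$ for bases $A$ and $A'$ differ by at most $2\varepsilon$. The signed strength is invariant under translation, so Lemma A.2 gives $\frac2{\lambda_n}|s(A)-s(A')|\le2\varepsilon$.

Thus $M_\infty\le2\varepsilon$ for all corresponding bases. Lemma A.1, applied to the bijection $p\mapsto p'$, carries this bound through all $h$ levels for both metrics. □

***Proof of Theorem 4.4(d).*** We count as in [S], using two standard algorithms.

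1. For two collections of $k$ points in $(\mathbb{R}^r,L_\infty)$ with fixed $r\ge2$, the distance $W_\infty$ takes time $O(k^{1.5}\log^rk)$ (Efrat et al., 2001, Theorem 6.5).
2. Given any $k\times k$ table of distances, both $W_1$ and $W_\infty$ take time $O(k^3)$ (Burkard et al., 2009, Chapters 4 and 6).

Compute the distances between all $\mathrm{CD}(G;A)$ and $\mathrm{CD}(F;A')$ with $A,A'$ of equal length, from length $h$ down to $0$. At length $h$, there are at most $m^{2h}$ pairs, each costing $O(m^{1.5}\log^{h+1}m)$ by the first algorithm. All shorter lengths give $O(m^{2h-2})$ pairs, each costing $O(m^3)$ by the second. The total is $O(m^{2h+1.5}\log^{h+1}m)$. □

## C THE SECOND READING OF THE EARTH MOVER'S DISTANCE

This appendix is not needed for Theorem 4.4. Define EMD′ as EMD with $W_1$ in place of $W_\infty$ inside $M_\infty$. We combine the standard range-tree decomposition with the following result of van den Brand et al. (2023). A minimum-cost flow on $E$ arcs, with polynomially bounded integer demands, capacities, and costs, is computable in time $E^{1+o(1)}$.

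**Proposition C.1.** *EMD′ satisfies Theorem 4.4(c) and is computable in time $O(m^{2h+3})$. If all column entries are $O(\log m)$-bit integer multiples of a common unit $\eta$, the time is $m^{2h+1+o(1)}$, which is within the bound of Theorem 4.4(d). Rounding arbitrary column entries to the nearest multiples of $\eta$ changes EMD′ by at most $\eta$.*

***Proof of Proposition C.1.*** The proof of (c) is unchanged, since Lemma A.1 covers $W_1$. Using the cubic algorithm for columns in the proof of (d) gives $O(m^{2h+3})$. Rounding changes each distance between columns by at most $\eta$, and maxima, minima, and means preserve this bound. It remains to compute $W_1(X,Y)$ in time $m^{1+o(1)}$ for multisets of $k\le m$ integer columns.

Let $\Phi$ be the set of coordinate functions and their negatives, so that $L_\infty(x,y)=\max_{\phi\in\Phi}(\phi(x)-\phi(y))$. A given $\phi$ attains this maximum exactly when

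$$(\phi-\psi)(x)\ge(\phi-\psi)(y)\quad\text{for all }\psi\in\Phi.$$

We cover exactly these pairs $(x,y)$ by products $X'\times Y'$ as follows. Sort $X\sqcup Y$ by the function in the first inequality, putting $Y$ first in ties, and split the list in half. Recurse within each half. Also recurse on the upper part of $X$ and the lower part of $Y$, with the first inequality dropped. When no inequalities remain, output the product. The number of inequalities is fixed, so both the time and the sum of all $|X'|+|Y'|$ are $m\log^{O(1)}m$.

For each $\phi$ and each of its products, create a node. Give it arcs of cost $\phi(x)$ from all $x\in X'$ and arcs of cost $-\phi(y)$ to all $y\in Y'$. Every pair $(x,y)$ is now joined by a path, and every such path costs $L_\infty(x,y)$. With unit capacities, unit supplies on $X$, and unit demands on $Y$, the minimum cost of a flow is therefore $kW_1(X,Y)$. The network has $m\log^{O(1)}m$ arcs, so the cited algorithm takes time $m^{1+o(1)}$. □
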